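\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\title{\Large\bf The exact asymptotic cost of Gaussian differential privacy in collaborative Cox regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicenter survival studies can avoid pooling their records by passing one summary from each site to the next. We determine what such a relay can achieve when the view of every single site must be $\mu$-Gaussian differentially private. The setting is $N$ independent and identically distributed patients, bounded covariates of fixed dimension, a bounded baseline hazard and regular independent censoring. We show that the local minimax mean squared error for a contrast of log hazard ratios is asymptotic to $V\{A/(N\mu^2)\}/N$ whenever this quantity tends to zero, where $V$ is the value of a convex problem over influence functions. Here $A=1$ for a trusted curator, and $A=2$ for a relay whose sites each hold $o(N)$ patients. For $K$ equal sites that communicate in public, $A=K$ as $\mu\to0$. A one-pass estimator attains these bounds and gives valid confidence intervals. It needs no smoothness of the baseline hazard and allows one patient per site. Thus, for fixed $\mu$ and fixed site size, a relay is as efficient as the pooled partial likelihood, whereas no public protocol is. We also prove two limits. Protection against pairs of colluding sites removes the advantage of the relay. Without a bound on the hazard, and already with discrete covariates and administrative censoring, a private relay gains nothing in the worst case from comparing failure times across sites.
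\end{abstract}

\section{Introduction}

The partial likelihood of \citet{cox} compares each patient who fails with all patients still at risk. When patients are held by different hospitals, these risk sets cross institutional boundaries. Distributed algorithms that rebuild them \citep{lu} can expose individual records \citep{andreux}.

\citet{hu} proposed a different arrangement, called \textsc{colsa}. The baseline hazard is replaced by a polynomial sieve, and a single summary travels once along a list of sites. They argued that this protects patients while keeping the efficiency of a pooled analysis. Their efficiency theorem assumes a smooth baseline hazard and a first site holding a fixed fraction of the sample, and the summary carries no formal privacy guarantee. It is therefore natural to ask whether a relay can be both provably private and efficient, and whether passing summaries in sequence is really better than sending them to a server.

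For summaries sent to an untrusted server, the closest work is \citet{hung}. They obtain minimax rates for Cox regression under federated $(\epsilon,\delta)$-differential privacy, up to polylogarithmic factors, allowing growing dimension and time-varying covariates. In fixed dimension, a site with $n$ patients is worth about $\min(n,n^2\epsilon^2)$ observations, so small sites are costly. Their upper bound requires site sizes that grow with the total sample size. Exact efficiency results are available for parametric models under central privacy with negligible noise \citep{smith} and under local privacy \citep{steinberger}. \citet{duchi} showed that an $L_1$ analogue of Fisher information governs strong local privacy up to constants.

This paper gives an exact semiparametric efficiency theory for the private Cox model in fixed dimension. One function $V$ describes the optimal variance over the whole range from negligible to dominant privacy noise, and the pattern of communication enters only through a multiplier $A$. A relay of small sites with budget $\mu$ is exactly as accurate as a trusted curator with budget $\mu/\sqrt2$, however many sites there are. Public communication among $K$ equal sites corresponds to $\mu/\sqrt K$ when $\mu$ is small, however many rounds are used. We also show that some restriction on the baseline hazard, which the partial likelihood never needs, is unavoidable for uniform efficiency once the sites must protect their records from one another.

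Several ingredients have earlier sources. Our privacy requirement is a form of pan-privacy \citep{dwork} and of network differential privacy \citep{cyffers}. Adding noise at both ends of a running sum comes from \citet{dwork}, and \citet{amin} showed that repeated intrusions reduce pan-privacy to local privacy. The use of a $\chi^2$ bound to force randomization variance follows \citet{nikolov}, who treat unbiased mean estimation. The factorization of private transcripts is used by \citet{mcgregor}. The problem defining $V$ is of the bounded-influence type of \citet{hampel}, whose relevance to privacy is developed by \citet{avella}. Ramsey's theorem was used for privacy lower bounds by \citet{alon}.

Section~\ref{sec:method} defines the protocols and the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} evaluates them for a two-arm trial, and Section~\ref{sec:disc} concludes. Proofs are in the appendices.

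\section{Methodology}\label{sec:method}

\subsection{Problem set-up and privacy}

There are $K$ sites with $n_1,\dots,n_K\ge1$ patients, and $N=\sum_kn_k$. The records are independent copies of $O=(X,Y,\Delta)\sim P$, where $X\in\mathbb R^r$, $\|X\|\le1$, $Y=\min(T,C,1)$ and $\Delta=1\{T\le\min(C,1)\}$. Given $X$, the event time $T$ is independent of the censoring time $C$ and has hazard $\lambda(t)w$, where $w=\exp(\beta^\T X)$. The parameter $\beta$ is interior to a known closed ball $\mathcal B$. The target is $\theta=a^\T\beta$ for a given $a\neq0$. Write
\[
\Lambda(t)=\int_0^t\lambda,\qquad R(t)=1\{Y\ge t\},\qquad M(t)=\Delta1\{Y\le t\}-\int_0^twR\,d\Lambda .
\]

A random output is \emph{$\mu$-private in a record} if the following holds for any two data sets that differ only in that record: its two laws are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under one Markov kernel. This is Gaussian differential privacy \citep{dong}. Sites follow the protocol and use independent private random numbers. We compare three architectures and attach a number $A$ to each.
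\begin{itemize}
\item \emph{Curator} ($A=1$). One party holds all the data and publishes an output that is $\mu$-private in every record.
\item \emph{Relay} ($A=2$, $K\ge2$). Site $k$ receives a message $Z_{k-1}$, with $Z_0$ empty. It combines this with its own data and passes $Z_k$ to site $k+1$ only. The last message $Z_K$ is published. The view of site $k$ consists of $Z_{k-1}$, its own random numbers and $Z_K$. This view must be $\mu$-private in every record held elsewhere.
\item \emph{Public protocol} ($A=K$). In finitely many rounds, sites append messages to a transcript that everyone can read. The transcript must be $\mu$-private in every record. This is the usual model of an untrusted server.
\end{itemize}
An estimator is a function of what is published. A relay with $K\ge3$ is \emph{pair-proof} if the joint view of any two sites is $\mu$-private in every record held by neither. We assign it $A=K$.

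The budget $\mu$ and the site sizes may depend on $N$. Put
\[
\kappa_N=\frac{A}{N\mu^2},\qquad N_*=\frac{N}{1+\kappa_N}.
\]
We will see that $N_*$ is the effective sample size.

\subsection{Private running sums}\label{sec:stage}

Order the patients by site. The procedure consists of \emph{stages}, each using a fresh group of consecutive patients. A stage evaluates a bounded vector function $f$, chosen from the results of earlier stages. Let $\diam(f)$ be the Euclidean diameter of its range over all possible records. A \emph{noise unit} is a vector of independent $\mathcal N\{0,\diam(f)^2/\mu^2\}$ variables.

In a relay, the site holding the first patient of the group opens a running sum with one noise unit. Each patient contributes $f(O_i)$. The site holding the last patient adds a second noise unit and closes the sum. A message contains the closed sums and the current open sum.

A curator adds one unit per stage. In a public protocol, each participating site publishes its subtotal plus one unit, and further units are added to make $K$ in all. In every case a stage with $m$ patients returns
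\begin{equation}\label{eq:stage}
\frac1m\sum_if(O_i)+\mathcal N\Bigl(0,\frac{\kappa_NN\diam(f)^2}{m^2}\,\mathrm{Id}\Bigr),
\end{equation}
which we call the \emph{stage mean} of $f$.

\subsection{Incremental hazard ratio estimator}\label{sec:est}

The Cox score is not a sum over patients. We use a vanishing fraction of the sample to learn a function of a single record that can take its place.

List as $h_1=0,h_2,\dots$ all rational-valued functions of $(t,x)\in(0,1]\times[-1,1]^r$ that are constant on the cells of some dyadic grid, with time cells open on the left. By inserting copies of $0$, arrange that $|h_j|\le j$ and that the grid of $h_j$ has at most $j$ cells. Let $J=\lceil\log N_*\rceil$ and
\[
H(t,x)=(x^\T,h_1(t,x),\dots,h_J(t,x))^\T .
\]
Let $L$ be the least power of two above $N_*^{3/5}$. Put $t_l=l/L$, $l(y)=\lceil Ly\rceil$ and $H_l(x)=H(t_l,x)$. Every stage except the last uses $m=\lfloor NN_*^{-1/20}\rfloor$ patients.

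A \emph{centering stage at $\beta'$} estimates the means of the two sequences
\[
e^{\beta'^\T X}1\{Y>t_{l-1}\},\qquad H_l(X)e^{\beta'^\T X}1\{Y>t_{l-1}\}\qquad(l=1,\dots,L).
\]
It uses the binary tree encoding of \citet{chan}: $f$ lists the sums of the increments of each sequence over all dyadic ranges of $l$, and each term is recovered by adding at most $1+\log_2L$ entries. Let $\hat S_l$ be the first estimate, truncated below at $1/J$. Let $\hat H_l$ be the second estimate divided by $\hat S_l$, with coordinates truncated to $[-J,J]$. Let $\hat x_l$ be the first $r$ coordinates of $\hat H_l$.

\begin{enumerate}
\item Start with $\beta'$ at the center of $\mathcal B$ and repeat the following $J^2$ times. Run a centering stage at $\beta'$, add the stage mean of $\Delta(X-\hat x_{l(Y)})$ to $\beta'$, and project onto $\mathcal B$. Call the result $\tilde\beta$.
\item Run a centering stage at $\tilde\beta$. Then let $\hat\Sigma$ be the stage mean of $\Delta\{H(Y,X)-\hat H_{l(Y)}\}^{\otimes2}$. Denote its $(x,x)$ and $(x,h_j)$ blocks by $\hat\Sigma_{xx}$ and $\hat\Sigma_{xj}$. Let $\hat b_j$ have $\hat\Sigma_{xx}^{-1}(a-\hat\Sigma_{xj})$ in its first $r$ coordinates, $1$ in coordinate $r+j$, and $0$ elsewhere. Put $\hat g_{jl}(x)=\hat b_j^\T\{H_l(x)-\hat H_l\}$.
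\item Let $(\hat F_l)_{l\le L}$ be the stage mean of $(\Delta1\{l(Y)=l\})_{l\le L}$, and put $\hat\Lambda_l=\hat F_l/\hat S_l$. For $j\le J$ define
\begin{align*}
\hat\psi_j(x,y,\delta)&=\delta\,\hat g_{j,l(y)}(x)-e^{\tilde\beta^\T x}\sum_{l\le l(y)}\hat g_{jl}(x)\hat\Lambda_l,\\
\hat V_j&=\hat b_j^\T\hat\Sigma\hat b_j+\kappa_N\diam(\hat\psi_j)^2 .
\end{align*}
Let $(\hat\psi,\hat V)$ be the pair with the smallest $\hat V_j$.
\item Let $\hat\theta$ be $a^\T\tilde\beta$ plus the stage mean of $\hat\psi$ over all remaining patients. Publish $\hat\theta$ and $\hat V$.
\end{enumerate}
Steps 1--3 use $o(N)$ patients as $N_*\to\infty$, and each site is visited once.

\section{Large-sample Properties}\label{sec:theory}

In all asymptotic statements, $r$ is fixed, $N_*\to\infty$ and $\kappa_N\to\kappa\in[0,\infty]$.

\begin{assumption}[Regularity conditions]\label{a1}
For some constant $c_0$, which need not be known, we have $\lambda\le c_0$, $\Lambda(1)\ge1/c_0$ and $P(C\ge1\mid X)\ge1/c_0$, and the eigenvalues of $\Var(X)$ are at least $1/c_0$. Given $X$, the censoring time has no atoms in $[0,1)$.
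\end{assumption}

The next condition is used only for the lower bound.

\begin{assumption}[Site sizes]\label{a2}
For an ordinary relay, $n_1+\dots+n_k=N/2+o(N)$ for some $k=k_N$. For a public protocol or a pair-proof relay, the sites have a common size $n$, and $\mu\to0$ if $\kappa>0$.
\end{assumption}

The relay condition holds whenever $\max_kn_k=o(N)$.

A \emph{submodel} $\{P_u\}$ replaces $\beta$ by $\beta+ub$. It also multiplies the baseline hazard by $e^{u\phi(t)}$, the censoring hazard measure by $e^{u\xi(t,x)}$, and the covariate law by a normalized $e^{u\zeta(x)}$, where $\phi,\xi,\zeta$ are bounded. Its target is $\theta_u=\theta+u\,a^\T b$. Its score is the bounded function
\[
s=\int(b^\T X+\phi)\,dM+\int\xi\,dM^C+\zeta(X)-E\zeta(X),
\]
where $M^C$ is the censoring martingale on $[0,1)$. An \emph{influence function} is a mean-zero $\psi\in L_2(P)$ with $E(\psi s)=a^\T b$ for all submodels. Let $\Psi$ be the set of these, and let $\osc(\psi)=\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi$. For finite $\kappa$ define
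\begin{equation}\label{eq:V}
V(\kappa)=\min_{\psi\in\Psi}\bigl\{E\psi^2+\kappa\osc(\psi)^2\bigr\}.
\end{equation}
Then $V(0)=a^\T I^{-1}a$, where $I$ is the partial likelihood information per patient. Since $\osc(\psi)^2\ge4E\psi^2$, we have $V(\kappa)\ge(1+4\kappa)V(0)$.

\begin{theorem}[Lower bound]\label{t1}
Let Assumption~\ref{a1} hold.

(a) Under Assumption~\ref{a2}, every sequence of estimators $\check\theta$ from the given architecture satisfies
\[
\sup_{\{P_u\}}\ \lim_{c\to\infty}\ \liminf_{N\to\infty}\ \sup_{|u|\le cN_*^{-1/2}}\frac{N\,E_u(\check\theta-\theta_u)^2}{V(\kappa_N)}\ \ge\ 1 .
\]

(b) Consider public protocols or pair-proof relays with fixed $\mu$ and a fixed common site size $n$. The same expression, with $V(0)$ in the denominator, is at least $1+1/\{n(e^{\mu^2}-1)\}$.
\end{theorem}

\begin{theorem}[Attainment in one pass]\label{t2}
Consider the procedure of Section~\ref{sec:est} in any of the architectures, with arbitrary site sizes.

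(a) It meets the privacy requirement of that architecture for all data sets.

(b) $(N/\hat V)^{1/2}(\hat\theta-\theta)\to\mathcal N(0,1)$ in distribution, uniformly over the laws that satisfy Assumption~\ref{a1} with a given $c_0$.

(c) Fix $P$ satisfying Assumption~\ref{a1}, a submodel and $c<\infty$. Uniformly over $|u|\le cN_*^{-1/2}$, we have $\hat V/V(\kappa_N)\to1$ in $P_u$-probability. If $\hat\theta$ is truncated to the interval $a^\T\mathcal B$, then with the same uniformity
\[
N\,E_u(\hat\theta-\theta_u)^2/V(\kappa_N)\to1 .
\]
\end{theorem}

The procedure does not depend on $P$, so a single protocol attains the bound at every law in the model. The optimal error has order $1/N+A/(N\mu)^2$, with no logarithmic factor.

\begin{corollary}\label{cor}
Under Assumption~\ref{a1}, if $N\mu^2\to\infty$, the relay estimator differs from the pooled, non-private partial likelihood estimator of $\theta$ by $o_P(N^{-1/2})$, for any site sizes.
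\end{corollary}

By Theorem~\ref{t1}(a), even a curator is inefficient when $\kappa>0$, so this condition on $\mu$ is sharp.

The partial likelihood uses only ranks, and hence does not need a bound on $\lambda$. The last theorem shows that a private relay does. Call the covariates, the event indicators and the order of the failures \emph{within} each site the \emph{reduced data}.

\begin{theorem}[Unrestricted baseline hazard]\label{t3}
Fix the site sizes, $\mu<\infty$, a covariate law with finite support and a number $\Lambda_*>0$. Suppose that there is no censoring before time $1$. Let $\check\theta$ be a bounded estimator from a relay or a public protocol. For every $\eta>0$ there are a step-function hazard $\lambda$ with $\Lambda(1)=\Lambda_*$, and a randomized estimator $\theta^\circ$ using only the reduced data, such that
\[
\sup_{\beta\in\mathcal B}\bigl|E_{\beta,\lambda}(\check\theta-a^\T\beta)^2-E_{\beta,\lambda}(\theta^\circ-a^\T\beta)^2\bigr|\le\eta .
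\]
\end{theorem}

The law of the reduced data depends on $\lambda$ only through $\Lambda_*$. The minimax risk over all such hazards is therefore at least that of the reduced data, for every finite privacy budget. The unfavorable hazard depends on $N$ and on the protocol, so there is no conflict with Theorem~\ref{t2}.

\section{An Analytic Example}\label{sec:example}

Let $X=\pm1/2$ with equal probabilities, $\beta=0$ and $a=1$, with no censoring before time $1$. Put $\Lambda_*=\Lambda(1)$ and $p=1-e^{-\Lambda_*}$, so that $V(0)=4/p$. By \eqref{eq:IF} below, the influence functions are $2Xf(Y,\Delta)$ with $Ef=0$ and $E\{fM(1)\}=2$. Their oscillation is $2\|f\|_\infty$. By $L_1$--$L_\infty$ duality,
\[
\max\bigl[E\{fM(1)\}:Ef=0,\ |f|\le1\bigr]=\min_zE|M(1)-z|=\min(\Lambda_*,\log2).
\]
The minimum is at a median, which is $-\Lambda_*$ if $\Lambda_*\le\log 2$ and $1-\log2$ otherwise. Hence
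\[
\lim_{\kappa\to\infty}V(\kappa)/\kappa=16/\min(\Lambda_*,\log2)^2 .
\]
Under strong privacy, follow-up beyond the median survival time therefore adds nothing to first order. Adding noise to the usual Cox influence function gives $16\max(1,\Lambda_*)^2/p^2$ instead, which is about $2.6$ times larger at $\Lambda_*=2$.

For $\mu=1/4$ and sites of ten patients, Theorem~\ref{t1}(b) shows that every public protocol inflates the asymptotic variance by a factor of at least $2.55$. The relay does not inflate it.

With one patient per site, the reduced data are the pairs $(X,\Delta)$, with information $\Lambda_*^2(1-p)/(4p)$ at $\beta=0$. If the hazard is unrestricted, Theorem~\ref{t3} thus forces a worst-case inflation of at least $\{\sinh(\Lambda_*/2)/(\Lambda_*/2)\}^2$. This is negligible for rare events and unbounded as $\Lambda_*$ grows.

\section{Discussion}\label{sec:disc}

The sequential design of \citet{hu} has a statistical advantage that appears once privacy is made formal. A curious site divides the other patients into only two groups, those before it and those after it, and each group must supply its own noise. An untrusted server divides them into $K$ groups. Theorems~\ref{t1} and~\ref{t2} show that this count determines the optimal variance.

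The results assume identically distributed patients, fixed dimension and sites that follow the protocol. The exact constants are for Gaussian differential privacy. The tuning was chosen to make the proofs short, and we have not studied finite-sample performance. Messages contain $N_*^{3/5}$ real numbers up to logarithmic factors, which is more than \textsc{colsa} sends. The optimal variance when the case mix changes along the relay remains open.

\appendix
\section{Proof of Theorem~\ref{t1}}

\subsection{Influence functions and duality}

Let $L_2^0$ be the mean-zero subspace of $L_2(P)$. By martingale representation for counting processes \citep[Ch.~III]{bremaud}, each of its elements is an orthogonal sum $\zeta(X)+\int g(t,X)\,dM+\int\xi(t,X)\,dM^C$. Testing against the scores shows that $\psi\in\Psi$ if and only if
\begin{equation}\label{eq:IF}
\psi=\int g\,dM,\qquad E\{g(t,X)wR(t)\}=0\ \ \text{$\Lambda$-a.e.},\qquad E\int gXwR\,d\Lambda=a .
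\end{equation}
Let $\bar x(t)=E\{XwR(t)\}/E\{wR(t)\}$ and $I=E[\Delta\{X-\bar x(Y)\}^{\otimes2}]$. The bounded function $\psi_1=a^\T I^{-1}\int(X-\bar x)\,dM$ lies in $\Psi$. By \eqref{eq:IF}, every $\psi\in\Psi$ satisfies
\begin{equation}\label{eq:pyth}
E\psi^2=a^\T I^{-1}a+E(\psi-\psi_1)^2 .
\end{equation}

Put $\alpha_N=\kappa_N/(1+\kappa_N)\to\alpha\in[0,1]$. With the convention $0\cdot\infty=0$, define
\[
\|\psi\|_\alpha^2=(1-\alpha)\Var\psi+\alpha\osc(\psi)^2,\qquad v(\alpha)=\min_{\psi\in\Psi}\|\psi\|_\alpha^2 .
\]
Then $V(\kappa_N)/N=v(\alpha_N)/N_*$. The unit ball of $\|\cdot\|_\alpha$ in $L_2^0$ is convex, bounded and closed, hence weakly compact, so the minimum exists.

Write $\|\psi\|_\alpha^2=\Var\psi+\alpha\{\osc(\psi)^2-\Var\psi\}$, where both terms are nonnegative. If $\alpha>0$, the ratio $\|\psi\|_{\alpha_N}/\|\psi\|_\alpha$ tends to $1$ uniformly. If $\alpha=0$, use monotonicity in $\alpha$ and the boundedness of $\psi_1$. In both cases
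\begin{equation}\label{eq:cont}
\|\psi\|_{\alpha_N}\ge\{1-o(1)\}\|\psi\|_\alpha\ \text{ uniformly in }\psi,\qquad v(\alpha_N)\to v(\alpha)\in(0,\infty).
\end{equation}
Let $D(s)=\sup\{E(\psi s):\psi\in L_2^0,\ \|\psi\|_\alpha\le1\}$.

\begin{lemma}\label{l:dual}
The supremum of $(a^\T b)^2/D(s)^2$ over submodels with $s\ne0$ is $v(\alpha)$.
\end{lemma}

\begin{proof}
Call the supremum $v'$. Since $a^\T b=E(\psi s)$ for $\psi\in\Psi$, we have $v'\le v(\alpha)$. The scores form a linear space on which $s\mapsto a^\T b=E(\psi_1s)$ is dominated by the seminorm $\sqrt{v'}D$. Extend this functional to $L_2^0$ by the Hahn--Banach theorem. As $D(s)^2\le Es^2$, the extension is $s\mapsto E(\psi s)$ for some $\psi\in L_2^0$, and $\psi\in\Psi$. Finally, $D$ is the support function of the closed convex unit ball. So $E(\psi s)\le\sqrt{v'}D(s)$ for all $s\in L_2^0$ implies $\|\psi\|_\alpha^2\le v'$.
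\end{proof}

\subsection{Information in a private output}

\begin{lemma}\label{l:info}
There are constants $c_\mu\le4(e^{\mu^2}-1)$, with $c_\mu/\mu^2\to1$ as $\mu\to0$, such that the following holds. Let $W$ be $\mu$-private in each record of a set $B$ of patients. Let $s$ be bounded with mean zero, and put $G_B=E\{\sum_{i\in B}s(O_i)\mid W\}$. Then
\[
EG_B^2\le|B|\,\sup_\psi\frac{\Cov(\psi,s)^2}{\Var\psi+\osc(\psi)^2/(|B|c_\mu)} .
\]
\end{lemma}

\begin{proof}
Fix $i\in B$ and all other records. Let $q_1,q_2,q_3$ be the densities of $W$ for three values of $O_i$. By Jensen's inequality, the mean of a convex function of a likelihood ratio between two of these laws is at most its value for $\mathcal N(\mu,1)$ against $\mathcal N(0,1)$. The $k$th moment of that Gaussian ratio is $e^{k(k-1)\mu^2/2}$. Put $\ell=q_1/q_2$ and $\ell'=q_2/q_3$. Under $q_2$,
\begin{gather*}
E(\ell-1)^2\le e^{\mu^2}-1,\qquad E(\ell'-1)^2\le e^{3\mu^2}-1,\\
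E(\ell-1)^4\le e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3=O(\mu^4).
\end{gather*}
The bound for $\ell'$ uses $E\ell'^2=\int q_2^3/q_3^2$ and $E\ell'\ge1$. By Cauchy--Schwarz,
\[
\int\frac{(q_1-q_2)^2}{q_3}=E(\ell-1)^2+E\{(\ell-1)^2(\ell'-1)\}\le\mu^2+O(\mu^3).
\]
The triangle inequality in $L_2(1/q_3)$ also bounds this integral by $4(e^{\mu^2}-1)$. Let $c_\mu$ be the smaller of the two bounds. Another use of Cauchy--Schwarz gives
\[
\Bigl\{\int G_B\,(q_1-q_2)\Bigr\}^2\le c_\mu\Var_{q_3}(G_B).
\]

Let $\gamma_i(o)=E(G_B\mid O_i=o)$ and $\sigma^2=E\Var(G_B\mid\text{all records})$. Average the last display over the third value and over the other records. Jensen's inequality gives $\osc(\gamma_i)^2\le c_\mu\sigma^2$. Since the records are independent,
\[
EG_B^2\ge\sum_{i\in B}\Var\gamma_i+\sigma^2\ge\sum_{i\in B}\Bigl\{\Var\gamma_i+\frac{\osc(\gamma_i)^2}{|B|c_\mu}\Bigr\}.
\]
On the other hand, $EG_B^2=\sum_{i\in B}\Cov(\gamma_i,s)$. If $d$ denotes the supremum in the statement, Cauchy--Schwarz now gives $EG_B^2\le(|B|\,d\,EG_B^2)^{1/2}$.
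\end{proof}

\subsection{Completion of the proof}

In each architecture we find a variable $W$ that determines $\check\theta$ and is $\mu$-private in every record, together with $A$ blocks of patients that are conditionally independent given $W$.

For a curator, $W$ is the output. For a public protocol, $W$ is the transcript and the blocks are the sites. The likelihood of the transcript is a product with one factor per site, which gives conditional independence.

For a relay, take $W=(Z_k,Z_K)$ with $k$ from Assumption~\ref{a2}. The blocks are the sites up to $k$ and the sites after $k$. Site $k+1$ sees $W$, so $W$ is private in the first block. Site $k$ can compute $W$, so $W$ is private in the second. The law of $Z_k$ depends only on the first block, and the law of $Z_K$ given $Z_k$ depends only on the second. This gives conditional independence.

For a pair-proof relay, take $W=(Z_1,\dots,Z_K)$. The neighbors of site $k$ together know $(Z_{k-1},Z_k)$, so this pair is private in the records of site $k$. Given the pair, the law of the other messages does not depend on those records. Thus $W$ is the transcript of a public protocol.

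Fix a submodel, with score $s_u$ at $P_u$. The score of $W$ is $\sum_BG_B$, computed under $P_u$. For distinct blocks, conditional independence gives
\[
E_u(G_BG_{B'})=E_u\Bigl\{\sum_{i\in B}s_u(O_i)\sum_{i\in B'}s_u(O_i)\Bigr\}=0 .
\]
So the Fisher information of $W$ is $\mathcal J(u)=\sum_BE_uG_B^2$. Also $dP_u/dP=1+O(u)$ and $s_u=s+O(u)$ in supremum norm.

If $\kappa>0$, then $\mu\to0$ and $1/(|B|c_\mu)\sim\kappa_N$ for every block. Lemma~\ref{l:info} and \eqref{eq:cont} give
\[
\mathcal J(u)\le N_*\{D(s)^2+o(1)\}\quad\text{uniformly for }|u|\le cN_*^{-1/2}.
\]
If $\kappa=0$, the same bound follows from $\mathcal J(u)\le NE_us_u^2$.

The van Trees inequality \citep{gill} bounds the Bayes risk below by $(a^\T b)^2$ divided by the sum of the prior mean of $\mathcal J$ and the Fisher information of the prior. A squared-cosine prior on $|u|\le cN_*^{-1/2}$ has information $\pi^2N_*/c^2$. Hence
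\[
\liminf_N\ \sup_{|u|\le cN_*^{-1/2}}N_*E_u(\check\theta-\theta_u)^2\ge\frac{(a^\T b)^2}{D(s)^2+\pi^2/c^2}.
\]
Lemma~\ref{l:dual} and \eqref{eq:cont} give (a).

For (b), put $\osc(\psi)^2\ge4\Var\psi$ and $c_\mu\le4(e^{\mu^2}-1)$ into Lemma~\ref{l:info}. This yields
\[
\mathcal J(u)\le\frac{NE_us_u^2}{1+1/\{n(e^{\mu^2}-1)\}} .
\]
Conclude in the same way, using Lemma~\ref{l:dual} with $\alpha=0$. \qed

\section{Proofs of Theorem~\ref{t2} and Corollary~\ref{cor}}

\subsection{Privacy}

A record $O_i$ at site $k$ is used in one stage. In a relay, consider an observer $k'\ne k$. If $k'>k$, let $\mathcal E$ be the opening noise unit of that stage. If $k'<k$, let $\mathcal E$ be the closing unit. In either case $\mathcal E$ is drawn by a site other than $k'$.

Condition on the standard normal variables that generate all other noise units. The function $f$ of the stage is then fixed, and the view of $k'$ depends on $(O_i,\mathcal E)$ only through $f(O_i)+\mathcal E$. Changing $O_i$ shifts this Gaussian vector by at most $\mu$ standard deviations. The variables conditioned on are independent of $\mathcal E$ and of the data, so the view is $\mu$-private.

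For the other architectures, take $\mathcal E$ to be the curator's unit or the unit of site $k$. The public version visits the sites in order, so it is also a pair-proof relay. This proves (a).

\subsection{The candidate influence functions}

Put
\[
\bar H(t)=\frac{E\{H(t,X)wR(t)\}}{E\{wR(t)\}},\qquad\Sigma=E[\Delta\{H(Y,X)-\bar H(Y)\}^{\otimes2}],
\]
so that $\Sigma_{xx}=I$. Define $b_j$ from $\Sigma$ as in Step 2. Let $g_j=b_j^\T(H-\bar H)$ and
\[
\psi_j(x,y,\delta)=\delta g_j(y,x)-e^{\beta^\T x}\int_0^yg_j(t,x)\,d\Lambda(t).
\]
By \eqref{eq:IF}, $\psi_j\in\Psi$, and $E\psi_j^2=b_j^\T\Sigma b_j$. For $j=1$ this agrees with the earlier $\psi_1$.

Privacy depends on the diameter over all possible records, whereas \eqref{eq:V} uses the essential range under $P$. The next lemma closes this gap.

\begin{lemma}\label{l:dense}
For every bounded $\psi\in\Psi$ and $\eta>0$, there is a $j$ with $E(\psi_j-\psi)^2\le\eta$ and $\diam(\psi_j)\le\osc(\psi)+\eta$.
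\end{lemma}

\begin{proof}
Write $\psi=\int g\,dM$ and $\Gamma(t,x)=e^{\beta^\T x}\int_0^tg(\cdot,x)\,d\Lambda$. Let $\mathcal R=[\operatorname{ess\,inf}\psi,\operatorname{ess\,sup}\psi]$, which contains $0$. On $\{\Delta=1\}$, the law of $(Y,X)$ is equivalent to $\nu=\Lambda\otimes P_X$. Hence $g-\Gamma\in\mathcal R$ $\nu$-almost everywhere. Also $-\Gamma(t,x)=E(\psi\mid X=x,Y\ge t)\in\mathcal R$ for almost every $x$ and, by continuity, all $t$. In particular, $g$ is bounded.

Let $h$ be the $\nu$-average of $g$ on each cell of a dyadic grid, with $h=0$ on null cells. Define $\Gamma_h$ from $h$ as $\Gamma$ was defined from $g$. Let the mesh tend to zero. Then $h\to g$ in $L_2(\nu)$.

Both $\Lambda$ and $e^{\beta^\T x}$ are Lipschitz. On a covariate cell of positive mass, $\Gamma_h(t,x)$ is therefore within $O(\text{mesh})$ of the average of $\Gamma(t,\cdot)$ over that cell. On a cell of positive $\nu$-mass, $h-\Gamma_h$ is likewise within $O(\text{mesh})$ of the average of $g-\Gamma$. On null cells $h=0$, and on null covariate cells $\Gamma_h=0$ too. So $-\Gamma_h$ and $h-\Gamma_h$ lie within $O(\text{mesh})$ of $\mathcal R$ everywhere.

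It remains to show that the two corrections in $g_j$ are uniformly small. Put $y_t(x)=e^{\beta^\T x}P(Y\ge t\mid X=x)$, and let $\Pi$ denote averaging over covariate cells. Let $t$ lie in a time cell $\mathcal T$ of positive mass. By \eqref{eq:IF},
\[
E\{h(t,X)y_t(X)\}=\frac1{\Lambda(\mathcal T)}\int_{\mathcal T}E\{g(t',X)(\Pi y_t-y_{t'})(X)\}\,d\Lambda(t').
\]
This tends to zero uniformly in $t$, because $t\mapsto y_t$ is continuous from $[0,1]$ into $L_1(P_X)$. On null time cells the left side is zero. Thus the centering term of $h$ tends to zero uniformly. The last condition in \eqref{eq:IF} then shows that the coefficient $I^{-1}(a-\Sigma_{xj})$ associated with $h$ tends to zero. Rounding the values of $h$ to nearby rationals completes the proof.
\end{proof}

\subsection{Errors of the preliminary stages}

Let $\varepsilon=N_*^{-9/20}$. Write $\Ot(\cdot)$ for bounds up to a power of $\log N_*$, with constants depending only on $(c_0,r,a,\mathcal B)$. Expectations below are over a new record, with the earlier stages held fixed.

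Both $m^{-1/2}$ and $(\kappa_NN)^{1/2}/m$ are $O(\varepsilon)$. By \eqref{eq:stage}, Hoeffding's inequality and Gaussian tail bounds, a stage with $\diam(f)=\Ot(1)$ has error $\Ot(\varepsilon)$ in every coordinate, except with probability below any prescribed power of $1/N_*$. We use only polynomially many such bounds. They all hold on a \emph{good event} of probability at least $1-N_*^{-2}$, on which we now work.

The sequences in a centering stage have total variation $\Ot(1)$, so their tree encoding has diameter $\Ot(1)$. The means estimated by $\hat S_l$ are bounded below. Thus $\hat S_l$ and $\hat H_l$ are within $\Ot(\varepsilon)$ of their population versions at $\beta'$.

Let $\bar x(t,\beta')$ be $\bar x(t)$ with $w$ replaced by $e^{\beta'^\T X}$, and let $U(\beta')=E[\Delta\{X-\bar x(Y,\beta')\}]$. Then $U(\beta)=0$. The matrix $-\nabla U$ integrates tilted covariance matrices of $X$ against the subdistribution of failure times. By Assumption~\ref{a1}, its eigenvalues on $\mathcal B$ lie in $[c_1,1]$ for some $c_1>0$. Hence $\beta'\mapsto\beta'+U(\beta')$, followed by projection, is a contraction with factor $1-c_1$.

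The function $\bar x(\cdot,\beta')$ has bounded variation and the failure times have bounded subdensity. So each increment in Step 1 equals $U(\beta')+\Ot(\varepsilon+1/L)$. After $J^2$ iterations,
\[
\tilde\beta-\beta=\Ot(\varepsilon).
\]
Since $\bar H$ has total variation $\Ot(1)$, it follows that $\int_0^1\|\hat H_{l(t)}-\bar H(t)\|\,dt=\Ot(\varepsilon)$. Therefore, uniformly in $j\le J$,
\begin{equation}\label{eq:pilot}
\|\hat\Sigma-\Sigma\|+\|\hat b_j-b_j\|+\int_0^1\sup_x|\hat g_{j,l(t)}(x)-g_j(t,x)|\,dt=\Ot(\varepsilon),
\end{equation}
and $g_j$ and $\hat g_{jl}$ are $\Ot(1)$. With $\tilde w=e^{\tilde\beta^\T X}$ and $R_l=1\{Y>t_{l-1}\}$, the centering in Step 2 also gives
\begin{equation}\label{eq:rho}
\rho_{jl}:=E\{\hat g_{jl}(X)\tilde wR_l\}=\Ot(\varepsilon).
\end{equation}

Let $\Lambda_l=\Lambda(t_l)-\Lambda(t_{l-1})\le c_0/L$ and $F_l=\int_{t_{l-1}}^{t_l}E\{wR(t)\}\,d\Lambda(t)$. Note that
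\begin{equation}\label{eq:disc}
\sum_l\int_{t_{l-1}}^{t_l}E|R_l-R(t)|\,d\Lambda(t)\le c_0/L .
\end{equation}
Hence $\sum_l|F_l/\hat S_l-\Lambda_l|=\Ot(\varepsilon)$. Let $z_1,\dots,z_L$ be fixed before Step 3, with $|z_l|\le1$. Each partial sum of $z_l(\hat F_l-F_l)/\hat S_l$ is a centered average of $m$ bounded independent terms, plus a Gaussian variable with standard deviation $O(\varepsilon\sqrt L)$. So, for any $\Ot(1)$ such sequences, we may include in the good event the bound
\begin{equation}\label{eq:key}
\max_{k\le L}\Bigl|\sum_{l\le k}z_l(\hat\Lambda_l-\Lambda_l)\Bigr|=\Ot(\varepsilon\sqrt L)=\Ot(N_*^{-3/20}).
\end{equation}

As $x$ and $j$ vary, the sequences $(\hat g_{jl}(x))_l$ are linear combinations of $\Ot(1)$ such sequences with coefficients $\Ot(1)$. By \eqref{eq:pilot} and \eqref{eq:key}, the second term of $\hat\psi_j$ is uniformly within $\Ot(N_*^{-3/20})$ of the second term of $\psi_j$. Consequently
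\begin{equation}\label{eq:L2}
\max_{j\le J}\sup|\hat\psi_j|=\Ot(1),\qquad\max_{j\le J}E(\hat\psi_j-\psi_j)^2=\Ot(N_*^{-3/10}).
\end{equation}
For fixed $P$ and fixed $j$, the function $g_j$ is uniformly continuous in $t$ on each time cell of $h_j$. The first terms then also converge uniformly, and
\begin{equation}\label{eq:sup}
\sup|\hat\psi_j-\psi_j|\to0 .
\end{equation}

\subsection{Bias, variance and optimality}

By \eqref{eq:disc},
\[
E\{\Delta\hat g_{j,l(Y)}(X)\}=\sum_lE\{\hat g_{jl}(X)wR_l\}\Lambda_l+\Ot(1/L).
\]
Insert $w=\tilde w+wX^\T(\beta-\tilde\beta)+\Ot(\varepsilon^2)$. By \eqref{eq:IF}, \eqref{eq:pilot} and \eqref{eq:disc}, we have $\sum_lE\{\hat g_{jl}(X)XwR_l\}\Lambda_l=a+\Ot(\varepsilon)$. It follows that
\[
E\hat\psi_j=a^\T(\beta-\tilde\beta)+\sum_l\rho_{jl}(\Lambda_l-\hat\Lambda_l)+\Ot(\varepsilon^2+1/L).
\]
Apply \eqref{eq:key} to the sequences $(\rho_{jl})_l$, rescaled using \eqref{eq:rho}. The middle term is $\Ot(\varepsilon^2\sqrt L)$. Thus, uniformly in $j\le J$,
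\begin{equation}\label{eq:bias}
a^\T\tilde\beta+E\hat\psi_j-\theta=\Ot(N_*^{-3/5})=o(N_*^{-1/2}).
\end{equation}

Condition on Steps 1--3. The last stage uses $N-o(N)$ patients, so $\hat\theta$ has variance
\[
\{1+o(1)\}\{\Var\hat\psi+\kappa_N\diam(\hat\psi)^2\}/N .
\]
By \eqref{eq:pyth} and \eqref{eq:L2}, $\Var\hat\psi\ge\|a\|^2-o(1)$. Also $\diam(\hat\psi)^2\ge\Var\hat\psi$. The variance of $\hat\theta$ is therefore at least a constant times $1/N_*$. By \eqref{eq:pilot} and \eqref{eq:L2}, it equals $\{1+o(1)\}\hat V/N$. The bias is negligible by \eqref{eq:bias}, the summands are $\Ot(1)$, and the added noise is independent and Gaussian. The Berry--Esseen theorem gives (b).

For (c), run the argument under $P_u$, which satisfies Assumption~\ref{a1} with constant $2c_0$ for small $u$. The functions $\psi_j$, $j\le J$, computed under $P_u$ and under $P$ differ by $\Ot(|u|)$ in supremum norm. So \eqref{eq:L2} and \eqref{eq:sup} hold with the $\psi_j$ of $P$.

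By \eqref{eq:sup}, for each fixed $j$,
\[
\limsup\hat V/(1+\kappa_N)\le(1-\alpha)E\psi_j^2+\alpha\diam(\psi_j)^2 .
\]
The minimizer defining $v(\alpha)$ is bounded, so Lemma~\ref{l:dense} shows that this upper limit is at most $v(\alpha)$.

Conversely, \eqref{eq:cont} gives $\hat V/(1+\kappa_N)\ge\{1-o(1)\}\|\hat\psi\|_\alpha^2$. Take any sequence of outcomes in the good events. By \eqref{eq:L2}, every weak limit point of $\hat\psi$ lies in the closed affine set $\Psi$. Weak compactness and lower semicontinuity show that the lower limit is at least $v(\alpha)$. Hence $\hat V/V(\kappa_N)\to1$ uniformly on the good event.

The conditional mean squared error on that event is $\{1+o(1)\}V(\kappa_N)/N$, and truncation can only reduce it. After truncation, the complement of the good event contributes $O(N_*^{-2})$. The normal limit in (b) gives the matching lower limit, since $\theta$ is interior to $a^\T\mathcal B$. This proves (c). \qed

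\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\kappa=0$, so $\hat V\to a^\T I^{-1}a$ in probability. By \eqref{eq:pyth} and \eqref{eq:L2}, both $E(\hat\psi-\psi_1)^2$ and $\kappa_N\diam(\hat\psi)^2$ tend to zero in probability. With \eqref{eq:bias}, this gives
\[
\hat\theta-\theta=N^{-1}\sum_{i=1}^N\psi_1(O_i)+o_P(N^{-1/2}).
\]
The pooled partial likelihood estimator has the same expansion \citep{ag}.
\end{proof}

\section{Proof of Theorem~\ref{t3}}

Fix $\delta>0$ and disjoint intervals $D_1<D_2<\cdots$ in $(0,1)$. A \emph{pattern} $\omega$ specifies all covariates, the set of patients who fail, and their pooled order of failure. There are finitely many patterns. Suppose $\omega$ has $d$ failures. For $i_1<\dots<i_d$ and $k\in\{1,2\}$, let $f_k(\omega;i_1,\dots,i_d)$ be the mean of $\check\theta^k$ when the ordered failure times are drawn independently and uniformly from $D_{i_1},\dots,D_{i_d}$.

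Color each $N$-element set of indices by the values of all these functions at its initial segments, rounded to multiples of $\delta$. There are finitely many colors, so Ramsey's theorem gives an infinite set of indices whose $N$-element subsets share one color. Keep only those intervals and renumber them. There are then numbers $\bar f_k(\omega)$ such that
\[
|f_k(\omega;i_1,\dots,i_d)-\bar f_k(\omega)|\le\delta\quad\text{for all }i_1<\dots<i_d .
\]

Let $\omega'$ be obtained from $\omega$ by exchanging two consecutive failures from different sites. We claim that
\begin{equation}\label{eq:swap}
|\bar f_k(\omega)-\bar f_k(\omega')|\le2\delta .
\end{equation}
For a public protocol, let $W$ be the transcript. For a relay, let $W$ consist of $Z_K$ and a message that crosses a cut between the two sites. As in Appendix A, $W$ is private in both records and its likelihood factorizes between them.

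Fix the other records, and let $t,t'$ be the two failure times. Relative to a reference pair of times, the likelihood ratio of $W$ is a product $\ell_t\ell'_{t'}$. Each factor is the ratio for changing one record, so it has second moment at most $e^{\mu^2}$. Thus $E(\check\theta^k\mid t,t')=\langle\ell_t,\check\theta^k\ell'_{t'}\rangle$ is an inner product of vectors of bounded norm.

Place the other failures so that $q$ consecutive intervals are free at the position of these two. Let $f(i,i')$ be the mean of $\check\theta^k$ when the two failures are uniform in the $i$th and $i'$th free intervals. Hilbert's inequality \citep{hlp} says that the matrix with entries $1/(i-i')$ and zero diagonal has operator norm at most $\pi$. Apply it to the averaged vectors, and then average over the other failure times. This gives
\[
\Bigl|\sum_{i\ne i'}\frac{f(i,i')}{i-i'}\Bigr|\le\pi q\,e^{\mu^2}\sup|\check\theta|^k .
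\]
The terms with $i<i'$ belong to one of the two patterns, and those with $i>i'$ belong to the other. So the left side is at least
\[
\bigl\{|\bar f_k(\omega)-\bar f_k(\omega')|-2\delta\bigr\}\sum_{i>i'}\frac1{i-i'},
\]
and the last sum is at least $q(\log q-1)$. Letting $q\to\infty$ proves \eqref{eq:swap}.

Any two patterns with the same reduced data are joined by at most $N^2$ such exchanges. Define $\theta^\circ$ as follows. List the failures site by site, keeping their order within each site. Give them uniform times in $D_1,D_2,\dots$, and run the protocol on these artificial records. For every true pattern $\omega$, the conditional $k$th moment of $\theta^\circ$ is within $(2N^2+1)\delta$ of $\bar f_k(\omega)$.

Finally, let $\Lambda$ spread mass $\Lambda_*/q$ uniformly over each of $D_1,\dots,D_q$. Uniformly in $\beta\in\mathcal B$, two failures share an interval with probability $O(N^2/q)$. Given the covariates and the intervals, the failure times are independent, and each has density within a factor $1+O(1/q)$ of uniform. Hence
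\[
\bigl|E_{\beta,\lambda}\check\theta^k-E_{\beta,\lambda}(\theta^\circ)^k\bigr|\le(2N^2+2)\delta+O(N^2/q),\qquad k=1,2 .
\]
Squared error is determined by these two moments, and $a^\T\beta$ is bounded on $\mathcal B$. Taking $\delta$ small and then $q$ large proves the theorem. \qed

\end{document}
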